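# A Direct Count of the Orientations of the Hypercube Induced by Polynomial Energy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** — The dynamical capacity $C_n^d$ of neural networks with $n$ units and an energy of degree at most $d$ is the binary logarithm of the number of orientations of the hypercube that such energies induce. It is shown that $D\le C_n^d\le nD$ for $1\le d\le n$, where $D=\binom n1+\cdots+\binom nd$. Each inequality is proved in one paragraph, without threshold functions, hyperplane arrangements, or linear algebra. Baldi's 1988 bounds for $2\le d\le n/2$ and for $d=n\ge2$ follow, in a stronger form. A separate and longer argument, which relies on two classical results, shows that $C_n^d\sim n^{d+1}/d!$ for each fixed $d\ge 2$.

## I. Introduction

This paper gives a short proof of the main theorem of Baldi [3, Theorem 5], which bounds the dynamical capacity of neural networks with polynomial energy functions. Section II contains the definitions. Section III contains the whole proof and uses no outside result. Section IV and the Appendix are a supplement, showing that our upper bound is asymptotically exact when the degree $d\ge2$ is fixed.

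In the model of Hopfield [10], a unit changes its state when doing so lowers a quadratic energy. The possible trajectories thus depend only on which endpoint of each edge of the hypercube has the lower energy. Abu-Mostafa and St. Jacques [1] showed that the resulting capacity is of order $n^3$ bits, and Baldi [3] extended the question to energies of degree $d$.

The proof in [3] regards each unit as a threshold function of degree $d-1$. For the upper bound, it lifts these functions to linear ones, applies the count of regions in a hyperplane arrangement (see [8]), and estimates the resulting binomial sums. For the lower bound, it extracts an invertible submatrix from a Hadamard matrix, and then splits the network in two so that half of the units can be programmed independently. Threshold functions have since been counted much more precisely, by Zuev [14], Saks [12], Baldi and Vershynin [5], Xie [13], and Anthony [2]. These works sharpen the lower estimate, while the upper estimate remains the arrangement bound. Recurrent networks are considered in [4].

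The closest precedent for our upper bound is the theorem of Chow [7], extended to polynomials by Bruck [6], that a threshold function is determined by its low-degree Fourier coefficients. Applied to each unit, it can replace the arrangement bound in [3]. That route still passes through threshold functions, and it pays for each monomial once for every variable in it. We apply Chow's idea once, to the orientation itself. For $d=n$ this amounts to the classical fact that an acyclic orientation is determined by its indegrees. Our lower bound uses two standard devices: geometrically increasing weights, and the triangularity of the monomials in $0$–$1$ variables (see, for instance, [2, Section 2.1]). With these, the detour through threshold functions disappears from both bounds.

## II. Energies and Orientations

We take $H^n=\{0,1\}^n$ and identify a vertex $X$ with the subset $\{i:x_i=1\}$ of $\{1,\dots,n\}$. The coordinates in [3] are $\pm1$. This makes no difference, since the substitution $x_i\mapsto 2x_i-1$ preserves edges and degrees. The monomial $X^I=\prod_{i\in I}x_i$ equals $1$ if $I\subseteq X$, and $0$ otherwise.

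Let $\mathcal I$ be the family of nonempty subsets of $\{1,\dots,n\}$ with at most $d$ elements, and put

$$D=D(n,d)=|\mathcal I|=\sum_{k=1}^d\binom nk .$$

A *form of degree at most $d$* is a function

$$P(X)=\sum_{I\in\mathcal I}\alpha_IX^I,\qquad \alpha_I\in\mathbb R .$$

We omit the constant term, which has no effect on the dynamics. The form is *compatible* if it takes different values at the two endpoints of every edge. It then *induces* the acyclic orientation in which the head of each edge is the endpoint of lower energy.

The *dynamical capacity* $C_n^d$ is the binary logarithm of the number of orientations induced by compatible forms of degree at most $d$. Requiring the degree to be exactly $d$ gives the same number, because a small perturbation of a compatible form does not change its orientation.

## III. Bounds on the Dynamical Capacity

We begin with the upper bound.

**Theorem 1:** For $1\le d\le n$, we have $C_n^d\le nD$.

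*Proof:* Given any orientation of $H^n$, let $h_I$ be the number of edges whose head contains $I$. For every form $P$,

$$\sum_{\text{edges }e}P(\text{head of }e)=\sum_{I\in\mathcal I}\alpha_Ih_I .$$

If $P$ is compatible, the orientation it induces is the only one that minimizes the left side. Hence no other orientation has the same list $(h_I)_{I\in\mathcal I}$, and it suffices to count lists. Reversing an edge affects $h_I$ only if exactly one of its endpoints contains $I$, and there are $|I|\,2^{n-|I|}\le2^{n-1}$ such edges. So $h_I$ takes at most $2^{n-1}+1\le2^n$ values, and there are at most $2^{nD}$ lists. ∎

The lower bound comes from an explicit family of energies.

**Theorem 2:** For $1\le d\le n$, we have $C_n^d\ge D$.

*Proof:* List the members $I_1,\dots,I_D$ of $\mathcal I$ in order of nondecreasing size. For any signs $\varepsilon_1,\dots,\varepsilon_D=\pm1$, let

$$P(X)=\sum_{j=1}^D\varepsilon_j2^jX^{I_j}.$$

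For $i\in X$,

$$P(X)-P(X\setminus\{i\})=\sum_{j:\ i\in I_j\subseteq X}\varepsilon_j2^j .$$

This sum is not empty, since $\{i\}\in\mathcal I$, and its last term outweighs all the others together. Hence $P$ is compatible. When $X=I_j$ the last term is $\varepsilon_j2^j$, so $\varepsilon_j$ can be read from the orientation. The $2^D$ choices of signs therefore induce different orientations. ∎

Baldi's theorem now follows by comparing numbers.

**Theorem 3 (Baldi [3, Theorem 5]):** Let $n\ge2$ and $m=\lfloor n/2\rfloor$.

1) We have
$$m(2^m-1)<C_n^n<n2^{n-1}.$$

2) For $2\le d\le m$,
$$\frac{m(m-d+2)^{d-1}}{(d-1)!}<C_n^d<\frac{n^{d+1}}{(d-2)!}.$$

*Proof:* 1) Here $D=2^n-1\ge(2^m+1)(2^m-1)>m(2^m-1)$, and Theorem 2 applies. The upper bound holds, as in [3], because $H^n$ has $n2^{n-1}$ edges and some of its orientations contain a cycle.

2) Some, but not all, of the $d$-subsets of $\{1,\dots,2m\}$ have exactly one element in $\{1,\dots,m\}$. So by Theorem 2,

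$$C_n^d\ge\binom{2m}{d}>m\binom m{d-1}\ge\frac{m(m-d+2)^{d-1}}{(d-1)!}.$$

Since $d\le n/2$, the largest term of $D$ is $\binom nd$. So by Theorem 1,

$$C_n^d\le nd\binom nd<\frac{n^{d+1}}{(d-1)!}\le\frac{n^{d+1}}{(d-2)!}.\qquad∎$$

The conditions $n\ge2$ and $d\ge2$ are tacit in [3]. For $n=1$, the upper bound in 1) is an equality. For $d=1$, the upper bound in 2) is undefined, and the lower bound $m<C_n^1$ follows from Theorem 2. Notice that the proof gains a factor $d-1$ in the upper bound of 2), and raises the lower bound of 1) to $2^n-1$.

## IV. The Asymptotic Capacity for Fixed Degree

Theorems 1 and 2 say that each coefficient of the energy is worth between $1$ and $n$ bits. For fixed $d\ge2$, the order of $C_n^d$ is known to be $n^{d+1}$, as one sees by inserting Saks's bound [12] into the construction of [3]. In fact, the simple count of Theorem 1 also gives the right constant.

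**Theorem 4:** For fixed $d\ge2$ and $n\to\infty$,

$$C_n^d=\left(1+O\!\left(\frac1{\log n}\right)\right)\frac{n^{d+1}}{d!}.$$

*Proof:* See the Appendix.

In particular, the Hopfield model, with symmetric connections and thresholds, has dynamical capacity asymptotic to $n^3/2$. Theorem 4 is the analog for orientations of the theorem of Baldi and Vershynin [5] on a single threshold function. We know of no earlier determination of the constant for orientations.

## Appendix: Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound we follow Zuev's plan [14] of counting intersections of hyperplanes, together with Odlyzko's distinction [11] between sparse and dense linear combinations. Both are also used in [5]. The added ingredient is a small group of units that serves only to shift the thresholds of the others. We quote two results.

a) A finite arrangement of affine hyperplanes has at least as many regions as there are distinct nonempty intersections of its hyperplanes (Zuev [15]; see also [5, Lemma 2.2]).

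b) Let $\xi_1,\dots,\xi_s$ be independent and uniform on $\{0,1\}$. If at least $K\ge1$ of the real numbers $c_1,\dots,c_s$ are nonzero, then $\sum c_k\xi_k$ takes any given value with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le K^{-1/2}$ (Erdős [9]).

Let $n$ be large, and put

$$q=\lceil5n/\log_2n\rceil,\qquad p=n-q,\qquad s=D(p,d),\qquad K=\lceil\sqrt n\,\rceil\le s .$$

Write the vertices of $H^n$ as $(Z,Y)\in H^p\times H^q$. For $\alpha\in\mathbb R^s$, let $Q_\alpha$ be the form of degree at most $d$ on $H^p$ with coefficients $\alpha$. Along an edge $e$ of $H^p$, from the smaller set to the larger, $Q_\alpha$ changes by $\alpha\cdot v_e$, where $v_e\in\{0,1\}^s$ is nonzero. Since $d\ge2$, the vector $v_e$ determines $e$: its coordinates indexed by singletons give the direction of $e$, and those indexed by pairs then give its endpoints.

*The arrangement.* Choose $t\in\mathbb R^q$ with coordinates linearly independent over $\mathbb Q$, and set

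$$P_\alpha(Z,Y)=Q_\alpha(Z)-(1+|Z|)\,(t\cdot Y).$$

This is a form of degree at most $d$. It changes by a nonzero amount along every edge on which $Z$ is constant. Along the edge $e\times\{Y\}$ it changes by $\alpha\cdot v_e-t\cdot Y$. Consider the hyperplanes

$$L(e,Y)=\{\alpha\in\mathbb R^s:\ \alpha\cdot v_e=t\cdot Y\}.$$

When $\alpha$ lies on none of them, $P_\alpha$ is compatible, and different regions give different orientations. By a), it suffices to find many points that are intersections of these hyperplanes.

*There are many frames.* Call a sequence $(e_1,Y_1),\dots,(e_s,Y_s)$ a *frame* if $v_{e_1},\dots,v_{e_s}$ are linearly independent. The hyperplanes of a frame meet in a single point.

We count frames by the usual minimum-distance argument for Reed–Muller codes. Given $\alpha\ne0$, take $I$ maximal with $\alpha_I\ne0$. Fixing the coordinates outside $I$ divides $H^p$ into at least $2^{p-d}$ disjoint faces. On each face $Q_\alpha$ retains the term $\alpha_IZ^I$, so it is not constant there. Hence $\alpha\cdot v_e\ne0$ for at least $2^{p-d}$ edges $e$, and every proper subspace of $\mathbb R^s$ misses at least $2^{p-d}$ of the vectors $v_e$. Choosing the pairs $(e_k,Y_k)$ one at a time, we obtain at least $(2^{p-d}2^q)^s=2^{(n-d)s}$ frames.

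*The point of a typical frame lies on few hyperplanes.* Fix $e_1,\dots,e_s$ with linearly independent vectors. Choose $Y_1,\dots,Y_s$ independently and uniformly from $H^q$, and let $\alpha$ be the point of the resulting frame. For any edge $e$, write $v_e=\sum c_kv_{e_k}$. The $c_k$ are rational, so by the choice of $t$,

$$\alpha\in L(e,Y)\iff Y=\sum_kc_kY_k .$$

In particular, for each $e$ at most one $Y$ qualifies.

Call $e$ *sparse* if at most $K$ of the $c_k$ are nonzero, and *dense* otherwise. A vector in a given $K$-dimensional subspace is determined by $K$ suitably chosen coordinates, so such a subspace contains at most $2^K$ vectors of $\{0,1\}^s$. There are therefore at most $\binom sK2^K\le(2s)^K$ sparse edges.

If $e$ is dense, then by b) each of the $q$ independent coordinates of $\sum c_kY_k$ lies in $\{0,1\}$ with probability at most $2n^{-1/4}$. The probability that $\alpha$ lies on some $L(e,Y)$ with $e$ dense is thus at most

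$$p2^{p-1}\,(2n^{-1/4})^q\le n2^{n-1}2^{-5n/4}\le\tfrac12 .$$

*Conclusion.* For at least half of all frames, the point $\alpha$ lies on $L(e,Y)$ for at most $(2s)^K$ pairs $(e,Y)$. Such a point arises from at most $(2s)^{Ks}$ frames. Hence there are at least $2^{(n-d)s-1}(2s)^{-Ks}$ distinct intersection points, and

$$C_n^d\ge s\bigl(n-d-K\log_2(2s)\bigr)-1 .$$

Since $s=(1+O(1/\log n))\,n^d/d!$ and $K\log_2(2s)=O(\sqrt n\log n)$, the theorem follows. ∎
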